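# The exact forgetting threshold for consistency of well-specified dynamical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood estimates of probabilistic sequence models are commonly analyzed under the assumption that the models forget old data exponentially fast. We determine how slow the forgetting may be, in mean square, when the model class contains the true system. We assume ergodic stationary data and a square integrable log-likelihood whose time average is Lipschitz in the parameter. To every infinite compact parameter space we associate time scales $n_k$, computed from its metric entropy. We prove that a nonincreasing forgetting rate $\rho$ guarantees almost sure consistency for all such problems if and only if $\sum_k\rho(n_k)<\infty$. On a Euclidean cube, the rate $(\log^* s)^{-\gamma}$ suffices exactly when $\gamma>1$, where $\log^*$ is the inverse of the tower function. The lower bound is attained with i.i.d. data, and also by exact likelihoods of ergodic stationary systems. We illustrate the threshold on a least squares problem with two parameters.

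## I. Introduction

A sequence model with a hidden state can depend on arbitrarily old observations. To learn it from one trajectory, one usually assumes that this dependence fades. Løvland, Grimstad and Imsland [1] formulate such an assumption for controlled systems on general observation spaces. They require that discarding all but the last $s$ observations changes the one-step log-likelihood by at most $C\lambda^s$ in mean square, where $\lambda<1$. For ergodic stationary data and regular model classes, their theorem gives almost sure uniform convergence of the objective function. The *maximum likelihood* (ML) estimator then approaches the maximizers of the limit.

In [1], convergence and consistency are kept apart as questions, but the second is answered through the first. We ask how much forgetting consistency itself needs. We keep the regularity assumptions, suppose that the class contains the true system, and replace $C\lambda^s$ by a general nonincreasing rate $\rho(s)$.

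For parameters in a Euclidean cube, almost sure consistency holds for every such problem exactly when

$$\rho(2)+\rho(2^2)+\rho\big(2^{2^2}\big)+\rho\Big(2^{2^{2^2}}\Big)+\cdots<\infty .$$

This admits rates which decay more slowly than the reciprocal of any fixed iterate of the logarithm. Under such rates the objective function need not converge almost surely. Still, the condition cannot be dropped, even for a Gaussian predictor which is linear in two parameters. More generally, we find the exact condition for every infinite compact metric parameter space.

The mechanism is as follows. A wrong model which has been rejected at time $n$ trails the true system by a log-likelihood of order $n$. Likelihood ratios are supermartingales, so a single model is very unlikely ever to recover this deficit. A class can recover it by offering exponentially many distinguishable alternatives. In finite dimension these lie exponentially close together, and telling them apart takes exponentially long. Forgetting is therefore needed only at a very sparse sequence of times. Our lower bounds show that this sequence cannot be made essentially sparser.

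### A. Structure of paper

Section II reviews earlier results. Sections III and IV give the learning problem and the assumptions. Section V contains the sufficient condition, and Section VI the matching lower bounds. Two examples follow in Section VII, and Section VIII concludes. The longer proofs are in the appendices.

### B. Notation

We write $Z_t=(U_t,Y_t)$ for the input and output at time $t$, and $Z_{s:t}$ for $(Z_s,\dots,Z_t)$. The true system is $p$ and the models are $q_\theta$. Probability and expectation under the data distribution are $\mathbf P$ and $\mathbf E$. Logarithms are natural, $x_+=\max\{x,0\}$, and $\asymp$ means equality up to positive constant factors. The tower numbers are $w_1=2$ and $w_{k+1}=2^{w_k}$, and $\log^*s$ is the least $k\ge1$ with $w_k\ge s$.

## II. Related work

*a) Consistency through forgetting:* The exponential condition of [1] descends from [2], [3]. Bardet and Wintenberger [4] prove strong consistency for causal models whose lag coefficients are $O(j^{-\gamma})$ with $\gamma>3/2$. This is extended to exogenous inputs in [5] and to linear processes with long memory in [6]. These proofs show that the objective is almost surely close to its infinite-past version. In our setting, Kronecker's lemma makes that argument work when $\sum_s\rho(s)/s<\infty$, which is the weakest mean square condition we know to follow from it. Pathwise hypotheses, as in [7] or Breiman's ergodic theorem [8], also give convergence of the objective. Section VII-B shows that our theorem applies where this convergence fails.

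*b) Hidden Markov Models:* Douc, Moulines, Olsson and van Handel [9] avoid forgetting by using the hidden Markov structure and exponentially powerful tests. Related results for dynamical systems are in [10]. We share their observation that a one-sided bound on the likelihood is enough. The theorem of [9] covers every estimator within $o(1)$ of the maximal objective. Under our assumptions such estimators can be inconsistent.

*c) Stochastic regression:* The closest ideas come from adaptive designs. Lai and Wei [11] prove that least squares is consistent when the smallest eigenvalue of the information matrix outgrows the logarithm of the largest, and they give an example at the boundary. Nonlinear versions appear in [12], [13]. Our tower condition can be viewed as an iteration of their logarithm, and Section VII-A builds on their example. Combining likelihood ratio bounds with metric entropy is classical [14], as is indexing alternatives by a hypercube [15]. To our knowledge, the resulting forgetting threshold and its lower bounds are new.

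## III. Problem statement

### A. Dataset

The process $\{Z_t\}$ is ergodic stationary with values in a standard Borel space, and we extend it to $t\in\mathbb Z$. Only $Z_{1:T}$ is observed. The output has a conditional density $p(y\mid Z_{1:t-1})$ with respect to a fixed $\sigma$-finite measure. The input may be generated by feedback.

### B. Model class

A model assigns, measurably, a probability density $q_\theta(\cdot\mid z_{1:s})$ to each finite record $z_{1:s}$, including the empty one. The parameter lies in an infinite compact metric space $(\Theta,d)$. We scale the metric so that the diameter is one. The class is *well specified*: for some $\theta^\star\in\Theta$,

$$q_{\theta^\star}(\cdot\mid Z_{1:t-1})=p(\cdot\mid Z_{1:t-1})\quad\text{a.s. for all }t\ge1. \tag{W}$$

### C. Objective function

Define

$$\ell_t(\theta)=\log q_\theta(Y_t\mid Z_{1:t-1}),\qquad L_T(\theta)=\frac1T\sum_{t=1}^T\ell_t(\theta).$$

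An ML estimator $\hat\theta_T$ is a measurable maximizer of $L_T$. None of our results depends on how ties are broken. We also use the log-likelihood ratio

$$S_T(\theta)=\sum_{t=1}^T\log\frac{q_\theta(Y_t\mid Z_{1:t-1})}{p(Y_t\mid Z_{1:t-1})}=T\big(L_T(\theta)-L_T(\theta^\star)\big).$$

### D. Goal

We measure the error of a model by its Kullback–Leibler divergence rate

$$D(\theta)=\lim_{t\to\infty}\mathbf E\Big[D_{\rm KL}\big(p(\cdot\mid Z_{1:t-1})\,\|\,q_\theta(\cdot\mid Z_{1:t-1})\big)\Big],$$

and put $\Theta^\star=\{\theta:D(\theta)=0\}$. The estimator is *strongly consistent* if $d(\hat\theta_T,\Theta^\star)\to0$ almost surely. Under (W), this is the conclusion of Corollary 1 in [1]. Whether all models in $\Theta^\star$ have the correct open-loop behaviour is a separate question of excitation. In every counterexample below, $\Theta^\star=\{\theta^\star\}$.

## IV. Assumptions

### A. Stability

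Let $\ell_{t,s}(\theta)=\log q_\theta(Y_t\mid Z_{t-s:t-1})$ be the log-likelihood obtained from the last $s$ observations. A *rate* is a positive nonincreasing sequence $\rho(s)$ tending to zero. We assume

$$\mathbf E\big[|\ell_t(\theta)-\ell_{t,s}(\theta)|^2\big]\le\rho(s)\quad\text{for all }0<s<t,\ \theta\in\Theta. \tag{S}$$

The stability assumption of [1] is the case $\rho(s)=C\lambda^s$.

### B. Regularity

The regularity assumptions of [1] are that, for a constant $K$ and all $t,\theta,\theta'$,

$$|\ell_t(\theta)-\ell_t(\theta')|\le K\,d(\theta,\theta'), \tag{R1}$$

$$\mathbf E\big[\sup\nolimits_\theta\ell_t^2(\theta)\big]<\infty. \tag{R2}$$

We will need only a consequence of (R1), which also accommodates Gaussian predictors: for an almost surely finite random variable $K$,

$$|L_T(\theta)-L_T(\theta')|\le K\,d(\theta,\theta')\quad\text{for all }T,\theta,\theta'. \tag{R1$'$}$$

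We call a problem *$\rho$-admissible* if it is as in Section III and satisfies (W), (S), (R1′) and (R2). The following standard fact holds for every rate.

**Proposition 1.** *In a $\rho$-admissible problem, $\overline L(\theta)=\lim_t\mathbf E[\ell_t(\theta)]$ exists and is continuous, and $\sup_\theta|L_T(\theta)-\overline L(\theta)|\to0$ in probability.*

*Proof:* See Step 1 of Appendix A. ∎

Thus $D=\overline L(\theta^\star)-\overline L$ is well defined and continuous, and the ML estimator is always consistent in probability. The rate matters for what happens along a single growing trajectory.

## V. Consistency

Let $\varepsilon_n$ be the smallest radius for which $2^n$ closed balls centered in $\Theta$ cover $\Theta$. These *entropy numbers* are positive and decrease to zero. Fix an even $n_1\ge2$ with $\varepsilon_{n_1}\le1/2$, and define the *time scales* of $\Theta$ by

$$r_k=\lceil1/\varepsilon_{n_k}\rceil,\qquad n_{k+1}=r_kn_k. \tag{1}$$

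The ratios $r_k\ge2$ are nondecreasing and tend to infinity. Moreover, $n_k\ge2^k$ and $1/r_k\le\varepsilon_{n_k}\le2/r_k$.

**Theorem 1.** *If $\sum_k\rho(n_k)<\infty$, then the ML estimator is strongly consistent in every $\rho$-admissible problem on $\Theta$.*

*Proof:* See Appendix A. ∎

## VI. Inconsistency

We now show that the condition of Theorem 1 cannot be improved for any parameter space. The first lower bound uses i.i.d. data and the regularity assumptions of [1] in their original form.

**Theorem 2.** *Let $\rho$ be a rate with $\sum_k\rho(n_k)=\infty$. Let the inputs be uniform on $[0,1]$ and the outputs uniform on $\{-1,1\}$, all independent. There is a $\rho$-admissible model class on $\Theta$ such that:*

1. *all predicted probabilities lie in $[1/4,3/4]$, and (R1) holds with $K=2$;*
2. *$D(\theta)\ge d(\theta,\theta^\star)^2/8$ for all $\theta$;*
3. *almost surely, $d(\hat\theta_T,\theta^\star)>1/4$ for infinitely many $T$.*

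*Proof:* See Appendix B. ∎

These models use the position of an observation within the record. One might hope that the failure disappears when each model is the exact predictor of a time-invariant system, as for a hidden Markov model filtered from its stationary distribution. The threshold is the same in that case.

**Theorem 3.** *Let $\rho$ be a rate with $\sum_k\rho(n_k)=\infty$. There are ergodic stationary laws $\mathbf P_\theta$, $\theta\in\Theta$, with binary outputs and a common exogenous input on a compact space, with the following properties. With data drawn from $\mathbf P_{\theta^\star}$, the exact predictors*

$$q_\theta(y\mid Z_{1:s})=\mathbf P_\theta(Y_{s+1}=y\mid Z_{1:s})$$

*form a $\rho$-admissible problem. Assumption (R1′) holds with $K=6$, and $D(\theta)\ge d(\theta,\theta^\star)^2/16$. Almost surely, $d(\hat\theta_T,\theta^\star)>1/4$ for infinitely many $T$.*

*Proof:* See Appendix C. ∎

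In this construction, setting the unobserved initial state to zero gives a strongly consistent estimator. Averaging over its correct stationary distribution destroys strong consistency.

**Corollary 1.** *A rate $\rho$ guarantees strong consistency in every $\rho$-admissible problem on $\Theta$ if and only if $\sum_k\rho(n_k)<\infty$. In particular:*

| Parameter space | Equivalent condition | Rates which suffice exactly when $\gamma>1$ |
|---|---|---|
| Compact subset of $\mathbb R^\nu$ with nonempty interior | $\sum_k\rho(w_k)<\infty$ | $\rho(s)\asymp(\log^*s)^{-\gamma}$ |
| $\varepsilon_n\asymp n^{-\kappa}$, $\kappa>0$ | $\sum_k\rho(2^{2^k})<\infty$ | $\rho(s)\asymp(\log\log s)^{-\gamma}$ |

*Proof:* The first claim combines Theorems 1 and 2.

For the table, let $F$ and $G$ be nondecreasing integer maps which exceed the identity for large $n$. Suppose that $G(n)\le F^j(n)$ for large $n$, where $F^j$ is the $j$-th iterate. After discarding finitely many terms, every $j$-th point of an orbit of $F$ dominates the corresponding point of an orbit of $G$. Since $\rho$ is nonincreasing, summability along $G$ implies summability along $F$.

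Take $F(n)=n\lceil1/\varepsilon_n\rceil$. In the first row, comparing volumes gives $\varepsilon_n\asymp2^{-n/\nu}$, and we take $G(n)=2^n$. In the second, $F(n)\asymp n^{1+\kappa}$, and we take $G(n)=n^2$. In both cases each map is eventually bounded by an iterate of the other. The last column reduces to the convergence of $\sum_kk^{-\gamma}$. ∎

The second row covers Hölder balls of functions on a cube under the supremum norm [16]. The number of parameters thus has no effect on the threshold, while passing to such a nonparametric class does.

## VII. Examples

### A. Linear system identification

The classes above depend nonlinearly on $\theta$. In dimension two, the threshold is already attained by least squares. Let $\Theta=[-1,1]^2$ and

$$q_\theta(y\mid z_{1:t-1})=\mathcal N(y;\ \theta_1x_t+\theta_2,\ 1),$$

where the regressor $x_t$ is a function of $z_{1:t-1}$ which does not depend on $\theta$. Let the inputs be uniform on $[0,1]$ and the outputs standard Gaussian, all independent. The true parameter is $\theta^\star=0$.

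**Proposition 2.** *For every rate with $\sum_k\rho(w_k)=\infty$, the regressor can be chosen so that the problem is $\rho$-admissible,*

$$D(\theta)=\tfrac12\mathbf E\big[(\theta_1U_1+\theta_2)^2\big],$$

*and the estimated slope satisfies $\limsup_T\hat\theta_{T,1}=1$ almost surely.*

*Proof:* See Appendix D. ∎

Here the objective is a concave quadratic. The form $D$ is positive definite, so the limiting regressor is persistently exciting.

### B. Consistency without convergence

Use the data of Theorem 2, with $\Theta=[0,1]$ and $\rho(s)=(\log^*s)^{-2}$. Put $q_\theta(y\mid z_{1:t-1})=(1+hy)/2$, where

$$h=\begin{cases}0&\text{if }k!<t\le(k+1)!\text{ and }u_k\le\rho((k+1)!)/3\text{ for some }k\ge1,\\ \theta/2&\text{otherwise.}\end{cases}$$

Conditions (W), (R1) and (R2) hold with $\theta^\star=0$. A record of length at least $s$ triggers the first case with probability at most $\rho(s)/3$. The left side of (S) is therefore at most $\frac23(\log3)^2\rho(s)\le\rho(s)$. Also $D(\theta)=-\frac12\log(1-\theta^2/4)$. By Corollary 1, $\hat\theta_T\to0$ almost surely.

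On the other hand, $\sum_k\rho((k+1)!)=\infty$, so almost surely infinitely many of the independent triggers occur. At the corresponding times $T=(k+1)!$,

$$\sup_\theta|L_T(\theta)-L_T(0)|\le1/(k+1).$$

Hence $L_T(\theta)$ fails to converge to $\overline L(\theta)$ for every $\theta\ne0$. The estimator which returns $1$ at these times, and $\hat\theta_T$ otherwise, maximizes $L_T$ to within $o(1)$ and is not strongly consistent. Theorem 1 therefore cannot be obtained through almost sure convergence of the objective, or by an argument which covers all such approximate maximizers.

## VIII. Concluding remarks

For well-specified Lipschitz classes and ergodic stationary data, the metric entropy of the parameter space determines exactly which mean square forgetting rates guarantee strong consistency. On a Euclidean cube, the exponential rate of [1] can be relaxed to $(\log^*s)^{-\gamma}$ for every $\gamma>1$, but not for $\gamma=1$.

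The threshold concerns the worst case, and a particular architecture may need less. Theorem 3 uses an uncountable input space and satisfies the averaged condition (R1′). We have not determined whether it also holds with finitely many input values and (R1).

## Appendix A: Proofs of Proposition 1 and Theorem 1

We use Birkhoff's ergodic theorem and Ville's inequality [17]. The latter says that a nonnegative supermartingale started at one reaches the level $e^x$ with probability at most $e^{-x}$.

*Step 1 – Existence of $\overline L$.* Fix $\theta$ and omit it from the notation. Since $\ell_{s'+1}=\ell_{s'+1,s'}$, stationarity and (S) give

$$\mathbf E|\ell_{t,s'}-\ell_{t,s}|^2\le\rho(s)\quad\text{for all }s'>s\ge1,\ t\in\mathbb Z.$$

Together with (R2), this shows that $\ell_{t,s}$ converges in mean square to a variable $\ell_{t,\infty}$, and that $\mathbf E|\ell_{t,s}-\ell_{t,\infty}|^2\le\rho(s)$. We extend the bound to $s=0$ by choosing a finite $\rho(0)\ge\rho(1)$, which may depend on $\theta$.

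The process $\{\ell_{t,\infty}\}$ is a fixed function of the shifted trajectory, so it is ergodic stationary. Its mean is $\overline L=\lim_t\mathbf E[\ell_t]$, and its time averages $\widetilde L_T$ converge to $\overline L$ almost surely. By Jensen's inequality,

$$\mathbf E|L_T-\widetilde L_T|^2\le\frac1T\sum_{s=0}^{T-1}\rho(s)=:\bar\rho(T). \tag{2}$$

Thus $L_T(\theta)\to\overline L(\theta)$ in probability for each $\theta$.

Choose a constant $K_0$ with $\mathbf P(K\le K_0)>0$. Passing to the limit in (R1′) shows that $\overline L$ is $K_0$-Lipschitz. For any finite $\delta$-net $\Theta_\delta$,

$$\sup_\Theta|L_T-\overline L|\le(K+K_0)\delta+\max_{\Theta_\delta}|L_T-\overline L|. \tag{3}$$

This proves Proposition 1.

*Step 2 – Convergence at checkpoints.* Assume $\sum_k\rho(n_k)<\infty$, and put $n_0=0$. Since $n_{k+1}\ge2n_k$,

$$\sum_{k\ge1}\bar\rho(n_k)\le\sum_{k\ge1}\sum_{j=0}^{k-1}\frac{n_{j+1}}{n_k}\rho(n_j)\le2\sum_{j\ge0}\rho(n_j)<\infty.$$

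For $k\ge2$, let $a_k=n_k\lceil\sqrt{r_{k-1}}\,\rceil$, so that $n_k\le a_k\le n_{k+1}$. Call the times $n_k$ and $a_k$ *checkpoints*. As $\bar\rho$ is nonincreasing, (2) is summable over the checkpoints. Along them, $L_\tau(\theta)\to\overline L(\theta)$ almost surely for each $\theta$, and (3) makes the convergence uniform. Hence, almost surely,

$$S_\tau(\theta)=-\tau D(\theta)+o(\tau)\quad\text{uniformly in }\theta \tag{4}$$

as $\tau\to\infty$ through the checkpoints.

*Step 3 – The times between checkpoints.* The intervals $[a_k,n_{k+1}]$ and $[n_{k+1},a_{k+1}]$, $k\ge2$, cover all large times. Let $[\tau,\tau']$ be either one. The ratio $\tau'/\tau$ is at most $r_k/\sqrt{r_{k-1}}$ for the first and at most $2\sqrt{r_k}$ for the second. In both cases,

$$\frac{n_k}{\tau}\le\frac1{\sqrt{r_{k-1}}},\qquad\frac{\tau'\varepsilon_{n_k}}{\tau}\le\frac4{\sqrt{r_{k-1}}}. \tag{5}$$

Take an $\varepsilon_{n_k}$-net with at most $2^{n_k}$ points. For each net point $\theta'$, the process $\exp(S_T(\theta')-S_\tau(\theta'))$, $T\ge\tau$, is a nonnegative supermartingale started at one. Indeed,

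$$\mathbf E\left[\frac{q_{\theta'}(Y_t\mid Z_{1:t-1})}{p(Y_t\mid Z_{1:t-1})}\ \middle|\ Z_{1:t-1}\right]\le1.$$

By Ville's inequality, the probability that one of these processes reaches $e^{n_k}$ is at most $(2/e)^{n_k}$. This is summable, so almost surely it happens for only finitely many intervals.

On all later intervals, we approximate $\theta$ by a net point at both times $\tau$ and $T$. By (R1′), (4) and (5),

$$S_T(\theta)\le S_\tau(\theta)+n_k+2K\tau'\varepsilon_{n_k}=-\tau D(\theta)+o(\tau),$$

uniformly in $\theta\in\Theta$ and $T\in[\tau,\tau']$. Since $S_T(\hat\theta_T)\ge S_T(\theta^\star)=0$, we obtain $D(\hat\theta_T)\to0$ almost surely. Continuity of $D$ and compactness of $\Theta$ give $d(\hat\theta_T,\Theta^\star)\to0$. ∎

## Appendix B: Proof of Theorem 2

Write $N_k=n_{k+2}$. The following lemma lets distant parameters gain a log-likelihood of order $n_k$ within $N_k$ steps. It is also used in Appendix C.

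**Lemma 1.** *Suppose that $\sum_k\rho(n_k)=\infty$. There are a point $\theta^\star$, a set $\mathcal I\subset\{2,3,\dots\}$ whose elements differ by at least three, and functions $g_k(\theta,i)$ for $k\in\mathcal I$ and $1\le i\le N_k$, such that:*

1. *$\sum_{k\in\mathcal I}\rho(N_k)=\infty$;*
2. *$g_k$ is 1-Lipschitz in $\theta$, $|g_k|\le1/8$, and $g_k(\theta,i)=0$ whenever $i\le N_k/2$ or $d(\theta,\theta^\star)\le1/4$;*
3. *for independent uniform signs $\xi_i$,*

$$\mathbf P\left(\max_\theta\sum_{i=1}^{N_k}\log\big(1+g_k(\theta,i)\xi_i\big)<\frac{n_k}{64}\right)\le\frac{128}{n_k}. \tag{6}$$

*Proof:* Fix $k\ge2$, and put $r=r_k$ and $m=n_k/2$. Given fewer than $2^{n_k}$ points, some point of $\Theta$ is at distance at least $\varepsilon_{n_k}\ge1/r$ from all of them. We can therefore choose $2^{n_k}$ points with pairwise distances at least $1/r$.

Fix two reference points at distance one, the same for all $k$. Every point of $\Theta$ is at distance at least $1/2$ from one of them. So one reference point is at distance at least $1/2$ from at least $2^{n_k-1}\ge2^m$ of the chosen points. Classify $k$ by this reference point and by its residue modulo three. The series $\sum\rho(N_k)$ diverges over one of the six classes. Let $\mathcal I$ be that class and $\theta^\star$ its reference point.

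For $k\in\mathcal I$, label $2^m$ of the distant points as $\theta_\sigma$, $\sigma\in\{-1,1\}^m$. Since $mr^2\le N_k/2$, the second half of $\{1,\dots,N_k\}$ contains $m$ disjoint segments of length $r^2$. Let $\delta=1/(4r)$. For $i$ in segment $j$, define

$$g_k(\theta,i)=\sum_\sigma\sigma_j\big(\delta-d(\theta,\theta_\sigma)\big)_+,$$

and let $g_k=0$ outside the segments. Each summand is 1-Lipschitz, and at most one is nonzero at any $\theta$. If different summands $\sigma,\sigma'$ are nonzero at $\theta,\theta'$, then

$$|g_k(\theta,i)-g_k(\theta',i)|\le2\delta-d(\theta,\theta_\sigma)-d(\theta',\theta_{\sigma'})\le d(\theta,\theta').$$

The rest of claim 2 follows from $\delta\le1/8$.

Let $\Sigma_j$ be the sum of the signs in segment $j$, and choose $\sigma$ with $\sigma_j\Sigma_j=|\Sigma_j|$ for all $j$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the sum in (6) at $\theta_\sigma$ is at least

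$$\sum_{j=1}^m\left(\frac{|\Sigma_j|}{4r}-\frac1{16}\right).$$

We have $\mathbf E\Sigma_j^2=r^2$ and $\mathbf E\Sigma_j^4\le3r^4$, so Hölder's inequality gives $\mathbf E|\Sigma_j|\ge r/\sqrt3>r/2$. The summands are thus independent, with mean at least $1/16$ and variance at most $1/16$. By Chebyshev's inequality, their sum is below $m/32$ with probability at most $64/m$. This is (6). ∎

In this appendix and the next, let

$$b(\theta)=\tfrac12d(\theta,\theta^\star),\qquad\alpha_k=\tfrac1{48}\min\{1,\rho(N_k)\}.$$

The $\alpha_k$ are nonincreasing, and $\sum_{k\in\mathcal I}\alpha_k=\infty$. We will use that $h\mapsto\log(1\pm h)$ is 2-Lipschitz on $[-1/2,1/2]$.

*Step 1 – The model class.* The intervals $(n_{k-1},N_k]$, $k\in\mathcal I$, are disjoint. Define $q_\theta(y\mid z_{1:t-1})=(1+hy)/2$, where

$$h=\begin{cases}g_k(\theta,t)&\text{if }t\in(n_{k-1},N_k]\text{ and }u_k\le\alpha_k\text{ for some }k\in\mathcal I,\\ b(\theta)&\text{otherwise.}\end{cases}$$

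The input $u_k$ belongs to the record, because $k\le n_{k-1}\le t-1$. Claim 1 of the theorem, (R2) and (W) are immediate.

A record of length at least $s$ can trigger the first case only for an index with $N_k>s$, and hence with probability at most $\rho(s)/48$. Outside an event of probability at most $\rho(s)/24$, both $\ell_t$ and $\ell_{t,s}$ equal $\log((1+b(\theta)Y_t)/2)$. They never differ by more than $\log3$, so (S) holds. It also follows that

$$D(\theta)=-\tfrac12\log\big(1-b(\theta)^2\big)\ge d(\theta,\theta^\star)^2/8.$$

*Step 2 – Inconsistency.* The events $\{U_k\le\alpha_k\}$, $k\in\mathcal I$, are independent, so almost surely infinitely many occur. For such $k$,

$$S_{N_k}(\theta)=S_{n_{k-1}}(\theta)+\sum_{t=1}^{N_k}\log\big(1+g_k(\theta,t)Y_t\big),\qquad|S_{n_{k-1}}(\theta)|\le n_{k-1}.$$

On the ball $d(\theta,\theta^\star)\le1/4$, this gives $S_{N_k}(\theta)\le n_{k-1}$. The probabilities in (6) are summable, so $\max_\theta S_{N_k}(\theta)\ge n_k/64-n_{k-1}$ for all but finitely many of these $k$. Since $n_k/n_{k-1}\to\infty$, the maximizers at these times eventually lie outside the ball. ∎

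## Appendix C: Proof of Theorem 3

We keep the objects of Appendix B. All levels $j,k,l$ below belong to $\mathcal I$.

*Step 1 – The systems.* Since $N_j$ divides $N_k$ for $j<k$, there are random residues $V_k$, uniform modulo $N_k$, with $V_k\equiv V_j\pmod{N_j}$. Let $i_k(t)\in\{1,\dots,N_k\}$ be congruent to $V_k+t$. A *$k$-block* is an interval of times over which $i_k$ runs from $1$ to $N_k$. The partitions into blocks are nested.

Give each $k$-block two random bits, independent of each other and of everything else. Its *flag* equals one with probability $\alpha_k$. Its *switch* equals one with probability $\pi_k=6^{-n_{k-1}}$. The block is *active* if both bits equal one. Since $\sum_k\pi_k<1/2$, each time lies in finitely many active blocks almost surely, and in none with probability at least $1/2$.

For every level $k$, the input $U_{t-1}$ reports the position $i_k(t)$ and the flag of the $k$-block containing $t$. It reports the switch of that block only if $i_k(t)=1$. The input space is a countable product of finite sets, and is therefore compact.

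The input is a stationary Markov chain: each step advances the positions and draws fresh bits for the new blocks. Its restriction to the levels up to $k$ is a concatenation of i.i.d. words of length $N_k$ with a uniform phase, which is ergodic. These increasing factors generate the input, so the input is ergodic.

Define

$$f_t(\theta)=\begin{cases}g_k(\theta,i_k(t))&\text{if $k$ is the highest level with an active block containing $t$,}\\ b(\theta)&\text{if no active block contains $t$.}\end{cases}$$

This is a time-invariant function of $U_{t-1},U_{t-2},\dots$. Under $\mathbf P_\theta$, given the inputs, let the outputs be independent signs with means $f_t(\theta)$. This law is a factor of the product of the input with i.i.d. noise, so it is ergodic stationary. Under $\mathbf P=\mathbf P_{\theta^\star}$, the outputs are independent uniform signs, independent of the inputs.

*Step 2 – Regularity.* Let $\mathbf E^U$ average over the past inputs conditionally on $U_{1:\infty}$, with the outputs held fixed. Put

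$$\Lambda_T(\theta)=\mathbf E^U\prod_{t=1}^T\big(1+f_t(\theta)Y_t\big).$$

By the Markov property of the input, $2q_\theta(Y_t\mid Z_{1:t-1})=\Lambda_t(\theta)/\Lambda_{t-1}(\theta)$ for $t\ge2$. Therefore

$$e^{S_T(\theta)}=\Lambda_T(\theta)\,\frac{1+\mathbf E[f_1(\theta)]Y_1}{\Lambda_1(\theta)},\qquad|S_T(\theta)-\log\Lambda_T(\theta)|\le\log3. \tag{7}$$

The logarithm of the product defining $\Lambda_T$ is $2T$-Lipschitz. The averaging weights do not depend on $\theta$, so $\log\Lambda_T$ is $2T$-Lipschitz too. By (7), $S_T$ is $(2T+4)$-Lipschitz, which gives (R1′) with $K=6$. The predicted probabilities lie in $[1/4,3/4]$, which gives (R2). Condition (W) holds by definition.

*Step 3 – Stability.* Fix $\theta$ and $s\ge1$, and let $t=s+1$. The exact predictor has mean $\hat f=\mathbf E_\theta[f_t\mid Z_{1:s}]$. Let $j$ be the lowest level with $N_j>s$, and let $O_k$ be the event that the $k$-block containing $t$ is active.

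For $k<j$, that block starts at a time in $[2,t]$, so both its bits appear in $U_{1:s}$. Let $f'$ be the value of $f_t$ computed from these levels alone. It is a function of $U_{1:s}$, and

$$|f_t-f'|\le\sum_{k\ge j}\mathbf 1_{O_k},\qquad|\hat f-f'|\le\sum_{k\ge j}\mathbf P_\theta(O_k\mid Z_{1:s}).$$

The first sum has expectation at most $\alpha_j$. In the second, the term $k=j$ is bounded by the observed flag, which has expectation $\alpha_j$.

Given the inputs, every output word of length $s$ has probability between $(1/4)^s$ and $(3/4)^s$. Bayes' formula thus gives

$$\mathbf P_\theta(O_k\mid Z_{1:s})\le3^s\,\mathbf P(O_k\mid U_{1:s}).$$

For $k>j$ we have $s<N_j\le n_{k-1}$, so the right side has expectation $3^s\alpha_k\pi_k\le\alpha_j2^{-n_{k-1}}$. Summing these bounds yields $\mathbf E|\hat f-f_t|\le3\alpha_j\le\rho(s)/16$.

Put $\ell_t^\circ=\log((1+f_tY_t)/2)$. Using $|\hat f-f_t|\le1$ and then stationarity, we get

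$$\mathbf E|\ell_{t,s}-\ell_t^\circ|^2\le\rho(s)/4\quad\text{for all }t\text{ and all }s\ge1.$$

Since $\ell_t=\ell_{t,t-1}$, the triangle inequality in $L^2$ gives (S). Furthermore,

$$D(\theta)=-\tfrac12\mathbf E\log\big(1-f_t(\theta)^2\big)\ge\tfrac14b(\theta)^2=d(\theta,\theta^\star)^2/16.$$

*Step 4 – The likelihood of distant parameters.* Let $B_k$ be the $k$-block containing time $1$, and let $T_k$ be its last time. Let $A_k$ be the event that $i_k(1)\le N_k/2$ and the flag of $B_k$ equals one.

Suppose $j$ is the level preceding $k$, and put $M=N_k/N_j\ge2$. Given all lower levels, $B_j$ is equally likely to be any of the $M$ sub-blocks of $B_k$. So $A_k$ has conditional probability at least $\alpha_k\lfloor M/2\rfloor/M\ge\alpha_k/3$. By Lévy's extension of the Borel–Cantelli lemma [17], adapted events whose conditional probabilities have a divergent sum occur infinitely often almost surely. Hence infinitely many $A_k$ occur.

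On $A_k$, the flag of $B_k$ is visible in $U_1$, and $[1,T_k]$ contains the second half of $B_k$. The switches of all the blocks $B_l$ are independent of $U_{1:\infty}$. With conditional probability at least $\pi_k/2$, the switch of $B_k$ is one and the switches of all $B_l$, $l>k$, are zero. In that case $f_t(\theta)=g_k(\theta,i_k(t))$ throughout $[1,T_k]$.

Apply (6) to the outputs in $B_k$, which are independent of the inputs. Almost surely, for all large $k$ such that $A_k$ occurs,

$$\max_\theta\log\Lambda_{T_k}(\theta)\ge n_k/64-n_{k-1}\log6-\log2. \tag{8}$$

*Step 5 – The likelihood near $\theta^\star$.* If $d(\theta,\theta^\star)\le1/4$, all the functions $g_l$ vanish at $\theta$. The product defining $\Lambda_{T_k}$ is then $\prod_{t\in\mathcal T}(1+b(\theta)Y_t)$, where $\mathcal T$ is the set of times in $[1,T_k]$ which lie in no active block.

Blocks starting after time $1$ are fully described by $U_{1:\infty}$. Given these inputs, $\mathcal T$ is therefore determined by the highest level $l$, if any, for which $B_l$ is active. It is empty if $l\ge k$. This leaves at most $k$ nonempty candidates for $\mathcal T$, each a function of the inputs.

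For such a candidate, let $\bar Y$ be the mean of its outputs. The product is maximized over $b\in[-1,1]$ at $b=\bar Y$, where it is at most $\exp(|\mathcal T|\bar Y^2)$. Given the inputs, $|\mathcal T|\bar Y^2$ has mean one. By Markov's inequality, it exceeds $n_{k-1}$ for some candidate with probability at most $k/n_{k-1}$, which is summable. Almost surely, for all large $k$,

$$\sup_{d(\theta,\theta^\star)\le1/4}\log\Lambda_{T_k}(\theta)\le n_{k-1}. \tag{9}$$

By (7), (8) and (9), $d(\hat\theta_{T_k},\theta^\star)>1/4$ for all large $k$ such that $A_k$ occurs. Since $T_k>N_k/2$ on $A_k$, this happens at infinitely many times. ∎

We finally verify the remark after Theorem 3. Almost surely, only finitely many of the blocks $B_l$ are active. The predictor which sets their switches to zero therefore has mean $f_t(\theta)$ for all large $t$ and all $\theta$. By Birkhoff's theorem and (3), its objective converges uniformly to $\overline L$ almost surely, and its maximizers converge to $\theta^\star$.

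## Appendix D: Proof of Proposition 2

*Step 1 – The regressor.* Let $\tau_k=w_{2k}$, so that $\log\tau_{k+1}=2^{\tau_k}\log2$. Put $\alpha_k=c_0\min\{1,\rho(\tau_{k+1})\}$ for a small constant $c_0>0$. Monotonicity of $\rho$ gives $\sum_k\alpha_k=\infty$. With $\beta_t=\sum_{j=1}^ty_j/j$, define $x_1=0$ and, for $t\ge2$,

$$x_t=\begin{cases}\beta_{\tau_k}-\beta_{t-1}&\text{if }\tau_k<t\le\tau_{k+1}\text{ and }u_k\le\alpha_k\text{ for some }k,\\ u_{t-1}&\text{otherwise.}\end{cases}$$

The first case is a stochastic approximation design of the type used in [11].

The martingale $\beta_t$ is bounded in $L^2$, so it converges and $\sup_t|x_t|<\infty$ almost surely. The strong law for $|Y_t|$ then gives (R1′). Conditions (W) and (R2) are immediate.

Let $\ell_t^\circ$ be the log-likelihood with regressor $U_{t-1}$. For $s\ge1$, the difference $\ell_{t,s}-\ell_t^\circ$ vanishes outside an event of probability at most $c_0\rho(s)$ which is determined by the inputs. On that event it is bounded by a constant times $1+Y_t^2+x^2$, where $x$ is a centered Gaussian function of the outputs with variance at most two. Independence of inputs and outputs gives $\mathbf E|\ell_{t,s}-\ell_t^\circ|^2\le Cc_0\rho(s)$ for an absolute constant $C$. For small $c_0$, this proves (S) and the formula for $D$.

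*Step 2 – The estimated slope.* Almost surely, $U_k\le\alpha_k$ for infinitely many $k$. Fix such a $k$, and put $T=\tau_{k+1}$. Let $G(\theta)$ be the log-likelihood ratio obtained by using the regressor $\beta_{\tau_k}-\beta_{t-1}$ at every $t\le T$. Only the first $\tau_k$ terms change, so $\sup_\theta|S_T(\theta)-G(\theta)|=O(\tau_k)$ almost surely.

The predictions in $G$ are $c+\theta_1v_t$, where

$$v_t=\sum_{j=t}^T\frac{Y_j}j,\qquad c=\theta_2-\theta_1(\beta_T-\beta_{\tau_k}).$$

Write $\Sigma_j=Y_1+\dots+Y_j$, $A=\sum_{j\le T}Y_j^2/j$ and $M=\sum_{j\le T}Y_j\Sigma_{j-1}/j$. Changing the order of summation gives

$$\sum_tv_t=\Sigma_T,\qquad\sum_tY_tv_t=A+M,\qquad\sum_tv_t^2=A+2M.$$

Consequently,

$$G(\theta)=\frac A2-\frac A2(1-\theta_1)^2+\theta_1(1-\theta_1)M+c(1-\theta_1)\Sigma_T-\frac T2c^2.$$

The last three terms sum to at most $2|M|+2\Sigma_T^2/T$ on $\Theta$. For large $k$, the point $(1,\beta_T-\beta_{\tau_k})$ belongs to $\Theta$ and gives $G=A/2$. Hence

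$$\frac A2(1-\hat\theta_{T,1})^2\le2|M|+\frac{2\Sigma_T^2}T+O(\tau_k). \tag{10}$$

Let $H_T=\sum_{j\le T}1/j$. Then $\mathbf EA=H_T$, $\operatorname{Var}A\le4$, $\mathbf EM^2\le H_T$ and $\mathbf E\Sigma_T^2=T$. Along $T=\tau_{k+1}$, the numbers $1/H_T$ are summable and $\tau_k/H_T\to0$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely along this sequence, $A/H_T\to1$ and the right side of (10) is $o(H_T)$. Thus $\hat\theta_{T,1}\to1$ along the infinitely many indices with $U_k\le\alpha_k$. ∎
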